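# Poisson Compressed Sensing in the Jensen-Shannon Metric: A Quadratic Threshold for Uniform Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Patil, Gurumoorthy and Rajwade showed that Poisson noise, measured by the square root of the Jensen-Shannon divergence, stays bounded as the signal intensity $I$ grows. They used this to bound the $\ell_2$ reconstruction error of non-negative, flux-preserving systems. We determine how far the reconstruction error can itself be controlled in the Jensen-Shannon divergence. The guarantee is to hold uniformly over non-negative $s$-sparse signals of length $m$ in the canonical basis, and both the $N\times m$ sensing matrix and the estimator may be chosen freely.

For $Cs\log m\le N\le\min\{s^2/12,\,m/4\}$ and $I\ge s$, the minimax risk is $s+s^{3/2}\sqrt I/N$, within a factor $O(\log m)$. In particular, it diverges with $I$ for every matrix. For $N\ge Cs^2\log m$, a polynomial-time estimator has risk $O(s\log m)$ at every intensity. If $s^2\le m\le s^r$ for a fixed $r$, the transition occurs at $N$ of order $s^2$. We prove analogous bounds for noise bounded in the Jensen-Shannon metric, where the upper bound is attained by the estimator of Patil et al. with a sparse matrix and no knowledge of $I$. In the Haar basis, two non-zero coefficients already make the risk diverge with $I$ for every $N<m$.

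## 1 Introduction

A photon-counting system observes
$$y\sim\mathrm{Poisson}(\Phi x),\qquad x\in\mathbb R^m_{\ge0},\qquad I=\|x\|_1,$$
with independent coordinates. We call the $N\times m$ matrix $\Phi$ *realizable* if its entries are non-negative and each column sums to at most 1.

Patil, Gurumoorthy and Rajwade [1] proposed measuring the fit to the data by the Jensen-Shannon divergence (JSD),
$$J(p,q)=\frac12\sum_i\Big(p_i\log\frac{2p_i}{p_i+q_i}+q_i\log\frac{2q_i}{p_i+q_i}\Big).$$
Its square root (SQJSD) is a metric, and $\mathbb E\,J(y,\Phi x)=O(N)$ at every intensity. In the canonical basis their estimator is
$$(\mathsf{P2}):\quad\text{minimize }\|z\|_1\ \text{ subject to }\ \sqrt{J(y,\Phi z)}\le\epsilon,\quad z\succeq0,\quad\|z\|_1=I.$$
For shifted Bernoulli matrices and sparse signals, they bound its $\ell_2$ error by $O(\epsilon\sqrt{NI})$, with $\epsilon$ of order $\sqrt N$. They leave lower bounds, and bounds for unknown $I$, as open problems.

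The theorem of Candès [2], on which their argument is modelled, uses the same metric for the noise and for the error. In [1] only the noise is measured by the SQJSD. The full analogue would read
$$\sqrt{J(x,\hat x)}\le C\epsilon .\tag{1}$$
This is a natural target. Up to constants, $J(x,\hat x)$ equals $\sum_j(x_j-\hat x_j)^2/(x_j+\hat x_j)$, so it charges each pixel in units of its own shot noise. Direct imaging of an $s$-sparse scene achieves $\mathbb E\,J\le s$, however bright the scene is. An $\ell_2$ bound, by contrast, allows faint sources to be lost in the noise of bright ones. In optics this loss is called the multiplex disadvantage [3].

### 1.1 Main Contributions

We determine when (1) can hold, and what replaces it otherwise. Items 1–3 concern the canonical basis and one fixed matrix that must serve all $s$-sparse signals.

1. **A lower bound for all realizable matrices and all estimators.** If $s\le N\le\min\{s^2/12,m/4\}$ and $I\ge s$, the JSD risk is at least of order $s+s^{3/2}\sqrt I/N$. For SQJSD-bounded noise with $1\le\epsilon\le\sqrt I$, the JSD error is at least of order $\epsilon^2+\epsilon\sqrt{sI/N}$.

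2. **Upper bounds that match up to logarithms.** For $N\ge Cs\log m$, these rates are attained within factors $O(\log m)$ and $O(\sqrt{\log m})$, respectively. The estimators are tractable and do not use $I$.

3. **A threshold.** For $N\ge Cs^2\log m$ the terms containing $I$ disappear and (1) holds. The least $N$ that permits a risk bounded in $I$ lies between the optimal lengths of $(s-1)$- and $s$-cover-free families.

4. **Failure in another basis.** The $\ell_2$ bound of [1] is stated for every orthonormal basis. No intensity-independent JSD bound has that generality. In the Haar basis it fails for $s=2$ and $N=m-1$.

### 1.2 Organization of the Paper

Section 2 constructs the matrices and states the main theorems. Section 3 treats particular matrices and bases. Section 4 discusses earlier work and Section 5 concludes. The theorems are proved in Section 6, and two preparatory lemmas in Section 7.

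## 2 Main Result

Throughout, $2\le s\le m/2$ and $L=\log_2m$. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change from line to line. The vector $x_s$ keeps the $s$ largest entries of $x$, and $x_Q$ is the restriction of $x$ to a set $Q$.

### 2.1 Construction of Sensing Matrices

Let $A$ be a 0/1 matrix with $d$ ones in each column, so that $A/d$ is realizable. Let $\Gamma_j$ be the set of rows in which column $j$ has a one, and put $\Gamma(Q)=\bigcup_{j\in Q}\Gamma_j$. We say that column $j$ is *masked by $Q$* if
$$|\Gamma_j\cap\Gamma(Q\setminus\{j\})|>d/2 .$$
For an integer $0\le t\le s$ and $0\le\gamma\le1/8$, we call $A$ *$(t,\gamma)$-separating* if:

- **(S1)** every set of at most $2s$ columns masks at most $t$ of the $m$ columns;
- **(S2)** every set $Q$ of at most $2t$ columns satisfies $|\Gamma(Q)|\ge(1-\gamma)d|Q|$.

When $t=0$, condition (S2) is empty and we take $\gamma=0$.

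**Lemma 1.**

(a) Let $d\ge8L$ be an integer. Take $d$ blocks of $1024s$ rows, and let each column independently choose one uniformly random row in each block. With probability at least $1-2m^{-2}$, the matrix is $(\lfloor4sL/d\rfloor,\,L/d)$-separating.

(b) If $m\le s^{r+1}$ for an integer $r\ge1$, there is a $(0,0)$-separating matrix with at most $64r^2s^2$ rows.

For sufficiently large $C_0$, and then sufficiently large $C_1$, define
$$N_1=C_1s^2\min\Big\{\log m,\ \Big(\frac{\log m}{\log s}\Big)^2\Big\},\qquad
\rho=\begin{cases}s\log m/N,&C_0s\log m\le N<N_1,\\ 0,&N\ge N_1.\end{cases}$$
For every $N\ge C_0s\log m$, Lemma 1 supplies a $(t,\gamma)$-separating matrix with
$$\text{at most }N/2\text{ rows},\qquad\gamma\le C\rho,\qquad t\le4\gamma s.\tag{2}$$
Indeed, if $N<N_1$, use (a) with $d=\lfloor N/(2048s)\rfloor$. If $N\ge N_1$, use either (a) with $d=\lfloor4sL\rfloor+1$ or (b) with $r=\lceil\log m/\log s\rceil-1$, whichever has fewer rows.

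### 2.2 The Jensen-Shannon Divergence and the Triangular Discrimination

Most calculations use
$$\Delta(p,q)=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i},$$
with the convention $0/0=0$.

**Lemma 2.** For non-negative vectors, the following hold.

1. $\sqrt J$ is a metric. For a scalar $a$, $J(0,a)=a\log2/2$.
2. $\frac14\Delta(p,q)\le J(p,q)\le\frac{\log2}{2}\Delta(p,q)$, and $\Delta(p,q)\le\|p-q\|_1$.
3. $\Delta(p+p',q+q')\le\Delta(p,q)+\Delta(p',q')$. If $M$ is non-negative with column sums at most $\kappa$, then $\Delta(Mp,Mq)\le\kappa\Delta(p,q)$.
4. For scalars, $q\le3p+\Delta(p,q)$ and $|q-p|\le\sqrt{2p\,\Delta(p,q)}+\Delta(p,q)$.

### 2.3 Theorems on Reconstruction Error Bounds

Let $\mathcal X_{s,I}=\{x\succeq0:\|x\|_0\le s,\ \|x\|_1=I\}$. We consider the Poisson risk and the worst-case error under SQJSD-bounded noise:
$$R(\Phi,I)=\inf_{\hat x}\sup_{x\in\mathcal X_{s,I}}\mathbb E\,J(x,\hat x(y)),$$
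$$W(\Phi,I,\epsilon)=\inf_{\hat x}\sup\big\{J(x,\hat x(y)):x\in\mathcal X_{s,I},\ y\in\mathbb R^N_{\ge0},\ \sqrt{J(y,\Phi x)}\le\epsilon\big\}.$$
The infima run over all non-negative estimators, which may depend on all the parameters. The second quantity measures what can be deduced from the noise constraint used in [1].

**Theorem 1 (lower bounds).** Let $\Phi$ be any realizable $N\times m$ matrix, let $I\ge s$, and let $1\le\epsilon\le\sqrt I$. If $N>m/4$, put $t_*=0$. Otherwise put
$$k=\max\Big\{1,\Big\lfloor\frac{\log(m/4)}{\log(N\log_2(2NI))}\Big\rfloor\Big\},\qquad t_*=\Big\lfloor\frac{s^2k}{8N+4sk}\Big\rfloor .$$
Then
$$R(\Phi,I)\ge\frac1{126}\max\Big\{s-1,\ t_*\sqrt{I/s}\Big\},\qquad
W(\Phi,I,\epsilon)\ge\frac1{17}\max\Big\{\epsilon^2,\ \epsilon\sqrt{t_*I/s}\Big\}.$$

**Theorem 2 (bounded noise).** For $N\ge C_0s\log m$ there is a realizable $N\times m$ matrix such that, for all $x,z\succeq0$ and with $I=\|x\|_1$,
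$$J(x,z)\le C\Big(J(\Phi x,\Phi z)+\sqrt{\rho I\,J(\Phi x,\Phi z)}+\|x-x_s\|_1\Big).\tag{3}$$
Consequently, if $\sqrt{J(y,\Phi x)}\le\epsilon$, then every $z\succeq0$ with $\sqrt{J(y,\Phi z)}\le\epsilon$ satisfies
$$J(x,z)\le C\big(\epsilon^2+\epsilon\sqrt{\rho I}+\|x-x_s\|_1\big).$$

**Theorem 3 (Poisson noise).** For $N\ge C_0s\log m$ there are a realizable $N\times m$ matrix and a polynomial-time estimator, neither depending on $I$, such that for all $I>0$ and $x\in\mathcal X_{s,I}$,
$$\mathbb E\,J(x,\hat x)\le C\big(s\log m+\rho\sqrt{sI}\big).$$

Let $R^*$ and $W^*$ be the infima of $R$ and $W$ over realizable $N\times m$ matrices.

**Corollary 1.** Let $I\ge s$ and $1\le\epsilon\le\sqrt I$. If $C_0s\log m\le N\le\min\{s^2/12,m/4\}$, then
$$c\Big(s+\frac{s^{3/2}\sqrt I}{N}\Big)\le R^*\le C\log m\,\Big(s+\frac{s^{3/2}\sqrt I}{N}\Big),$$
$$c\Big(\epsilon^2+\epsilon\sqrt{\frac{sI}{N}}\Big)\le W^*\le C\Big(\epsilon^2+\epsilon\sqrt{\frac{sI\log m}{N}}\Big).$$
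If $N\ge N_1$, then $cs\le R^*\le Cs\log m$ and $c\epsilon^2\le W^*\le C\epsilon^2$.

This follows from Theorems 1–3, because $s\le N\le\min\{s^2/12,m/4\}$ gives $t_*\ge\lfloor s^2/(12N)\rfloor\ge s^2/(24N)$.

We add several comments.

1. **The transition is abrupt.** Suppose $s\ge12$ and $s^2\le m\le s^r$. For every $N\le s^2/12$, the risk is at least $\sqrt{I/s}/126$ when $I\ge s$. For $N\ge C_1r^2s^2$, the optimal risk is $O(s\log m)$ for all $I$. Since $J$ is homogeneous, the rate for the normalized image $x/I$ changes from $I^{-1/2}$ to $I^{-1}$.

2. **Restricted isometry in the SQJSD.** For $N\ge N_1$, inequality (3) gives $J(\Phi x,\Phi z)\ge cJ(x,z)$ for all non-negative $s$-sparse $x,z$. If $s\ge12$ and $N\le\min\{s^2/12,m/4\}$, no realizable matrix satisfies this with any positive constant. Otherwise, returning any point of $\mathcal X_{s,I}$ consistent with the data would bound $W$ independently of $I$, contrary to Theorem 1.

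3. **The estimator of [1].** Theorem 2 covers every feasible point of (P2), even after the constraint $\|z\|_1=I$ is removed. Thus (P2), with a suitable matrix, attains the upper bounds on $W^*$.

4. **Large $m$.** In the first range of Corollary 1, the parameter $k$ reduces the gap between the coefficients of $\sqrt I$ in the bounds on $R^*$ to $O(\min\{\log m,\ \log N+\log\log I\})$.

5. **Uniformity matters.** Like a guarantee derived from the restricted isometry property, our bounds concern one matrix and all signals. Suppose instead that an $s$-sparse $x$ is fixed before the matrix of Lemma 1(a) is drawn, with $d=\lceil8L\rceil$. Its support then masks no column, with probability at least $1-m2^{-4d}$. On that event the proof of Theorem 2 gives (3) for this $x$ with $\rho=0$.

## 3 Examples

A family of sets is *$s$-cover-free* if no member is contained in the union of $s$ others. Let $N_{\rm cf}(s,m)$ be the smallest size of a ground set carrying such a family with $m$ members.

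**Theorem 4.** Let $\Phi$ be a realizable $N\times m$ matrix.

(a) *Bounded risk.* If the column supports of $\Phi$ are $s$-cover-free, then $\sup_IR(\Phi,I)<\infty$. If they are not $(s-1)$-cover-free, then $\liminf_{I\to\infty}R(\Phi,I)/\sqrt I>0$. Hence the least $N$ permitting a risk bounded in $I$ lies between $N_{\rm cf}(s-1,m)$ and $N_{\rm cf}(s,m)$.

(b) *Bernoulli matrices.* Let the entries of $\Phi$ be independent and uniform on $\{0,1/N\}$, as in [1]. With probability at least $1-Ne^{-\lfloor s/2\rfloor/8}$, we have $R(\Phi,I)\ge s\sqrt I/300$ for all $I\ge s^2$.

(c) *The Haar basis.* Let $m$ be a power of two, $N<m$ and $I\ge m$. For every estimator there is a non-negative $x$ of intensity $I$, with at most two non-zero Haar coefficients, such that
$$\mathbb E\,J(x,\hat x)\ge\frac1{90}\sqrt{I/m}.$$

Part (a) shows that locating the threshold for general $m$ amounts to determining the optimal length of cover-free families. Part (b) shows that the matrices of [1] gain nothing from passing $N=s^2$, as long as $\log N$ is a small multiple of $s$. In part (c), the identity matrix with $\hat x=y$ has risk at most $m$ for every $I$. Giving up a single measurement therefore changes the rate.

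## 4 Relation to Prior Work

### 4.1 Comparison with bounds for Poisson compressed sensing

Raginsky et al. [4] introduced the realizable model and the shifted Bernoulli matrices. Jiang, Raskutti and Willett [5] and Li and Raskutti [6] proved minimax bounds in $\ell_2$ for dense matrices with entries of order $1/N$ under isometry-type assumptions. Theorem 1 concerns a different loss and allows every realizable matrix.

The closest upper bound is that of Raginsky et al. [7], who use expander matrices and their $\ell_1$ isometry property [8]. For sparse signals their $\ell_1$ risk, and hence their JSD risk, is of order $\sqrt{sI}$ up to logarithms. Theorem 3 gains a factor $s/N$ on this term, again up to logarithms, and removes it for $N\ge N_1$. I am not aware of earlier lower bounds for the JSD reconstruction error in this model.

### 4.2 Comparison with group testing

Cover-free families go back to Kautz and Singleton [9], and Lemma 1(b) is their construction. For $m\ge s^3$, the classical bounds place $N_{\rm cf}(s,m)$ between the orders $s^2\log m/\log s$ and $s^2\log m$ [10, 11]. Condition (S1) is an error-tolerant form of list-disjunctness, and Lemma 1(a) is the usual random construction for such matrices [12, 13].

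The covering argument in Theorem 1 adapts two classical ideas to real matrices and to many covered columns. One is Dushnik's quadratic bound for families of linear orders [14]. The other is the counting of own subsets in [15, 11]. The closure step in Lemma 5 is borrowed from proof complexity [16]. Chen, Kairouz and Özgür [17] use group testing to locate a support before estimating on it, in an $\ell_2$ problem with communication constraints. The estimator of Theorem 3 has the same two stages.

What is new here is the link between these objects and the JSD error, including the rate below the threshold, where masking cannot be avoided.

### 4.3 Comparison with embeddings of divergences

Abdullah et al. [18] reduce the dimension of finite sets of distributions under the JSD, using maps that need not be linear. Pensia, Jog and Loh [19] show that a channel with few outputs can nearly preserve the Hellinger distance of a given pair. Comment 2 concerns one channel acting on all sparse pairs. Chandar's quadratic bound [20] concerns the $\ell_2$ restricted isometry property of 0/1 matrices, and does not bound the error of arbitrary estimators.

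## 5 Conclusion

For uniform recovery in the canonical basis, the bound of [1] can be strengthened to an intensity-independent bound in the SQJSD once the number of measurements is of order $s^2$, up to logarithms. Below that point, in the range of Corollary 1, every realizable matrix pays a term of order $s^{3/2}\sqrt I/N$, and this is sharp within a factor $O(\log m)$.

We have not removed that logarithmic factor. We have also not determined the rate in other bases, where Theorem 4(c) shows that the answer can be very different.

## 6 Appendix

### 6.1 Proof of Theorem 1

We begin with a form of Assouad's lemma [21]. Two elements of $\{0,1\}^T$ are *neighbours* if they differ in one coordinate.

**Lemma 3.** Let $x^\omega\succeq0$, $\omega\in\{0,1\}^T$, satisfy $x^\omega_j=a\omega_j$ for $j\in T$. Suppose that $\Delta(\Phi x^\omega,\Phi x^{\omega'})\le1$ for all neighbours $\omega,\omega'$. Then every estimator has $\max_\omega\mathbb E\,J(x^\omega,\hat x)\ge|T|a/63$.

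*Proof.* Let $p,p'$ be the laws of $y$ for two neighbours, with mean vectors $\mu,\mu'$. By Cauchy–Schwarz and the formula for the affinity of Poisson laws,
$$\sum_y\min\{p(y),p'(y)\}\ge\frac12\Big(\sum_y\sqrt{p(y)p'(y)}\Big)^2=\frac12e^{-\sum_i(\sqrt{\mu_i}-\sqrt{\mu_i'})^2}\ge\frac12e^{-\Delta(\mu,\mu')}\ge\frac1{2e}.$$
By the triangle inequality, every scalar $z\ge0$ satisfies $J(0,z)+J(a,z)\ge\frac12J(0,a)=a\log2/4$. Draw $\omega$ uniformly, and pair the vertices along coordinate $j\in T$. That coordinate contributes at least
$$\frac12\cdot\frac{a\log2}{4}\cdot\frac1{2e}\ge\frac a{63}$$
to the average risk. Sum over $j\in T$. ∎

The next lemma hides faint sources on $T$ behind bright sources on $S$.

**Lemma 4.** Let $\Phi=\Phi'+\Phi''$ be realizable, with both summands non-negative and the column sums of $\Phi''$ at most $\beta$. Let $S,T$ be disjoint non-empty sets of columns with $|S|+|T|\le s$, and let $b$ be the uniform probability vector on $S$. Suppose that $\Phi'e_j\preceq K\Phi'b$ for all $j\in T$. For $0<a\le I/(2|T|)$ define
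$$x^\omega=Ib+a\sum_{j\in T}\omega_j(e_j-b)\in\mathcal X_{s,I},\qquad\eta=\frac{(K+1)a^2}{I}+2a\beta .\tag{4}$$
Then:

(i) $\Delta(\Phi x^\omega,\Phi x^{\omega'})\le\eta$ for all neighbours;

(ii) $\Delta(\Phi x^\omega,\Phi x^{\mathbf 1-\omega})\le|T|\eta$ for some $\omega$.

*Proof.* Put $q=\Phi'b$ and $g_{ij}=\Phi'_{ij}-q_i$ for $j\in T$. Rows with $q_i=0$ have $g_{ij}=0$, and we omit them. For $j\in T$,
$$\sum_i\frac{g_{ij}^2}{q_i}\le\sum_i\frac{(\Phi'_{ij})^2}{q_i}+\sum_iq_i\le K+1 .$$
Every $x^\omega$ satisfies $x^\omega\succeq Ib/2$, so $\Phi'x^\omega+\Phi'x^{\omega'}\succeq Iq$. With $\sigma=\omega-\omega'$, Lemma 2 gives
$$\Delta(\Phi x^\omega,\Phi x^{\omega'})\le\frac{a^2}{I}\sum_i\frac{(\sum_{j\in T}\sigma_jg_{ij})^2}{q_i}+2a\beta\|\sigma\|_1 .$$
This proves (i). For (ii), draw $\omega$ uniformly and take $\omega'=\mathbf 1-\omega$. The $\sigma_j$ are independent random signs, so the cross terms vanish in expectation. ∎

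We now prove the theorem. We use the following observation twice. If $x,x'\in\mathcal X_{s,I}$ satisfy $J(\Phi x,\Phi x')\le\epsilon^2$, then $y=\Phi x$ is consistent with both. The triangle inequality then gives
$$W(\Phi,I,\epsilon)\ge J(x,x')/4.\tag{5}$$

**1. The terms without $t_*$.** Define $x^\omega$ by (4), with $|S|=1$, $|T|=s-1$ and $a=1/2$. Neighbours are at $\ell_1$ distance 1, so Lemmas 2 and 3 give $R\ge(s-1)/126$.

Next take $x=Ie_1$ and $x'=(I-\epsilon^2)e_1+\epsilon^2e_2$. Then $J(\Phi x,\Phi x')\le\epsilon^2$ and $J(x,x')\ge\epsilon^2\log2/2$. By (5), $W\ge\epsilon^2/12$.

From now on assume $t_*\ge1$, so that $N\le m/4$. Note that $t_*\le s/4$.

**2. Truncation.** Let $\Phi''$ contain the entries of $\Phi$ smaller than $1/(NI)$, and let $\Phi'=\Phi-\Phi''$. The column sums of $\Phi''$ are at most $\beta=1/I$.

**3. Representatives.** We choose a set $\mathcal R$ of at most $m/4$ columns with the following property:

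> For every column $j$ and every non-empty set $U$ of at most $k$ rows on which $\Phi'_{ij}>0$, some $l\in\mathcal R$ has $\Phi'_{il}\ge\Phi'_{ij}/2$ for all $i\in U$.

If $k=1$, take one maximizing column from each row. There are at most $N\le m/4$ of them.

If $k\ge2$, assign to each positive entry the level $\lfloor\log_2(1/\Phi'_{ij})\rfloor$. There are at most $\log_2(2NI)$ levels, and entries of the same level differ by a factor less than 2. A *pattern* is a non-empty set of at most $k$ pairs (row, level). There are at most $(N\log_2(2NI))^k\le m/4$ patterns. For each pattern that occurs in some column, put one such column into $\mathcal R$.

**4. A background that dominates most entries.** Put $s_0=\lfloor s/2\rfloor$. For a set $S_0$ of $s_0$ columns and $j\notin S_0$, let
$$U_j=\{i:\Phi'_{ij}>\max_{l\in S_0}\Phi'_{il}\}.$$
Choose $S_0$, and then $j$, uniformly at random. Given $S_0\cup\{j\}$, the column $j$ is uniform in this set, and each row has at most one strict maximum on it. Hence
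$$\mathbb E|U_j|\le\frac N{s_0+1}\le\frac{2N}s .$$
Fix an $S_0$ for which the average over $j$ is at most $2N/s$. At least half of the $m-s_0\ge3m/4$ remaining columns have $|U_j|\le4N/s$. At least $3m/8-m/4=m/8\ge t_*$ of these lie outside $\mathcal R$. Let $T$ consist of $t_*$ such columns.

**5. Dominating the remaining entries.** For each $j\in T$, split $U_j$ into at most $4N/(sk)+1$ groups of at most $k$ rows. Choose a representative for each group by Step 3. Let $S$ consist of $S_0$ and all these representatives. Then $S\cap T=\emptyset$, and
$$|S|+|T|\le\frac s2+t_*\Big(\frac{4N}{sk}+2\Big)\le s .$$
For all $j\in T$ and all rows $i$,
$$\Phi'_{ij}\le2\max_{l\in S}\Phi'_{il}\le2|S|(\Phi'b)_i.$$
Thus Lemma 4 applies with $K=2|S|$. Since $|S|\le s-1$, it gives $\eta\le2sa^2/I+2a/I$.

**6. Poisson noise.** Take $a=\frac12\sqrt{I/s}$. Then $t_*a\le\sqrt{sI}/8\le I/2$, and $\eta\le\frac12+(sI)^{-1/2}\le1$. Lemmas 3 and 4(i) give $R\ge t_*\sqrt{I/s}/126$.

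**7. Bounded noise.** Take $a=\epsilon\sqrt{I/(2st_*)}$. Then $t_*a\le\epsilon\sqrt{I/8}\le I/2$, and $t_*\eta\le\epsilon^2+1\le2\epsilon^2$. By Lemmas 4(ii) and 2, some $\omega$ satisfies $J(\Phi x^\omega,\Phi x^{\mathbf 1-\omega})\le\epsilon^2$.

In each coordinate of $T$, one of these two signals equals $0$ and the other equals $a$. Their JSD is therefore at least $t_*a\log2/2$. By (5),
$$W\ge\frac{\log2}{8\sqrt2}\,\epsilon\sqrt{t_*I/s}\ge\frac1{17}\,\epsilon\sqrt{t_*I/s}.\qquad∎$$

### 6.2 Proof of Theorem 2

In this subsection $A$ is $(t,\gamma)$-separating and $\Phi=A/d$. We assign to each pixel of a candidate set its own group of rows. Only a few pixels will suffer interference from the other candidates, and each candidate will leak only a small fraction of its light.

**Lemma 5.** Let $|Q|\le2s$. In polynomial time one can find $T\subseteq Q$ with $|T|\le2t$, and disjoint sets $G_j\subseteq\Gamma_j$ for $j\in Q$ with $|G_j|\ge d/2$, such that the following holds. The map
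$$(Py)_j=\frac d{|G_j|}\sum_{i\in G_j}y_i\qquad(j\in Q)$$
satisfies
$$P\Phi x=(\mathrm{Id}+B)x_Q+Fx_{Q^c}\quad\text{for all }x .$$
Here $P,B,F$ are non-negative, and $P$ and $F$ have column sums at most 2. The matrix $B$ has column sums at most $4\gamma$, and its rows outside $T$ vanish.

*Proof.*

**1. Closure.** Let $T_0$ be the set of columns of $Q$ masked by $Q$. By (S1), $|T_0|\le t$. Start with $T=T_0$. While some $l\in Q\setminus T$ has $|\Gamma_l\cap\Gamma(T)|>2\gamma d$, add it to $T$.

If $T_0$ is empty, nothing is added. Otherwise, each addition increases the deficiency $d|T|-|\Gamma(T)|$ by more than $2\gamma d$. After $|T_0|$ additions we would have $|T|=2|T_0|\le2t$ and deficiency greater than $\gamma d|T|$, contrary to (S2). Hence the process stops with $|T|\le2t$.

**2. Ordering.** Let $T'\subseteq T$ be non-empty. A row meeting $n\ge2$ columns of $T'$ contributes $n-1\ge n/2$ to the deficiency of $T'$. By (S2), at most $2\gamma d|T'|$ of the ones in these columns lie in such shared rows. So some column of $T'$ shares at most $2\gamma d$ rows with the rest of $T'$. Removing such columns one at a time orders $T$ so that each column shares at most $2\gamma d$ rows with the later ones.

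**3. Row groups.** For $j\in Q\setminus T$, put $G_j=\Gamma_j\setminus\Gamma(Q\setminus\{j\})$. Since $j\notin T_0$, we have $|G_j|\ge d/2$. For $j\in T$, let $G_j$ consist of the rows of $\Gamma_j$ that meet no later column of $T$. Then $|G_j|\ge(1-2\gamma)d\ge d/2$. These sets are disjoint, so $P$ and $P\Phi$ have column sums at most 2.

**4. Interference.** We have $(P\Phi)_{jl}=|G_j\cap\Gamma_l|/|G_j|$. This equals 1 if $l=j$, and it vanishes if $j\notin T$ and $l\in Q\setminus\{j\}$.

Fix $l\in Q$. At most $2\gamma d$ rows of $\Gamma_l$ lie in $\bigcup_{j\in T\setminus\{l\}}G_j$. For $l\notin T$, this is the stopping rule of Step 1. For $l\in T$, it follows from Step 2, because $G_j$ misses $\Gamma_l$ when $j$ precedes $l$. Thus column $l$ of $B$ sums to at most $2\gamma d/(d/2)=4\gamma$. ∎

Since $4\gamma\le1/2$, the matrix $\mathrm{Id}+B$ is invertible, and its inverse has $\ell_1$ operator norm at most 2. We write $u^+$ for the coordinatewise positive part of $u$.

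**Lemma 6.** In the setting of Lemma 5, let $x\succeq0$, $I=\|x\|_1$ and $\mu=P\Phi x$. For $w,f\in\mathbb R^Q_{\ge0}$, put
$$u=(\mathrm{Id}+B)^{-1}(w-f),\qquad D=\Delta(w,\mu),\qquad D_T=\Delta(w_T,\mu_T),\qquad M=\|x_{Q^c}\|_1+\|f\|_1 .$$
Then
$$\Delta(x_Q,u^+)\le C\big(D+\sqrt{\gamma ID_T}+\gamma\sqrt{ID}+M\big).$$

*Proof.* Write $\mu=x_Q+h+g$, where $h=Bx_Q$ and $g=Fx_{Q^c}$. The vector $h$ is supported on $T$, and
$$\|h\|_1\le4\gamma I,\qquad\|g\|_1+\|f\|_1\le2M,\qquad\|\mu\|_1\le2I.$$
Put $\xi=w-\mu$, $v=u-x_Q$ and $\delta_j^2=\Delta(w_j,\mu_j)$. Then
$$(\mathrm{Id}+B)v=\xi+g-f,\qquad|\xi_j|\le\delta_j\sqrt{2\mu_j}+\delta_j^2,\tag{6}$$
where the inequality is Lemma 2(4). By Cauchy–Schwarz, $\|\xi\|_1\le2\sqrt{ID}+D$. Therefore
$$\|Bv\|_1\le4\gamma\|v\|_1\le8\gamma(\|\xi\|_1+2M)\le16\gamma\sqrt{ID}+D+2M.\tag{7}$$

Now use $\sqrt{\mu_j}\le\sqrt{x_j}+\sqrt{h_j}+\sqrt{g_j}$ and $\delta_j\sqrt{2g_j}\le g_j+\delta_j^2$ in (6). This gives $|v_j|\le\alpha_j+\beta_j$, where
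$$\alpha_j=\delta_j\sqrt{2x_j},\qquad\beta_j=\delta_j\sqrt{2h_j}+2\delta_j^2+2g_j+f_j+|(Bv)_j| .$$
Taking the positive part does not increase $|u_j-x_j|$. If $\beta_j\ge\alpha_j$, then $\Delta(x_j,u_j^+)\le|v_j|\le2\beta_j$. If $\beta_j<\alpha_j$, then $x_j>0$ and $\Delta(x_j,u_j^+)\le v_j^2/x_j\le8\delta_j^2$. Consequently
$$\Delta(x_Q,u^+)\le8D+2\sum_j\beta_j .$$
Since $h$ is supported on $T$, we have $\sum_j\delta_j\sqrt{2h_j}\le\sqrt{8\gamma ID_T}$. Together with (7), this proves the lemma. ∎

To prove Theorem 2, take $A$ as in (2) and pad $\Phi=A/d$ with zero rows. Put $\tau=\|x-x_s\|_1$ and $D_0=\Delta(\Phi x,\Phi z)$.

**1. The candidate set.** Let $S$ index $s$ largest entries of $x$. Let $Q$ consist of $S$ and all columns masked by $S$. Then $|Q|\le s+t\le2s$ and $\|x_{Q^c}\|_1\le\tau$.

**2. The mass of $z$ outside $Q$.** Each column outside $Q$ has at least $d/2$ rows outside $\Gamma(S)$. Those rows receive no light from $x_S$. By Lemma 2(4),
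$$\tfrac12\|z_{Q^c}\|_1\le\sum_{i\notin\Gamma(S)}(\Phi z)_i\le3\sum_{i\notin\Gamma(S)}(\Phi x)_i+D_0\le3\tau+D_0 .$$
Hence $\Delta(x_{Q^c},z_{Q^c})\le7\tau+2D_0$.

**3. The error on $Q$.** Apply Lemma 6 with $w=P\Phi z$ and $f=Fz_{Q^c}$, so that $u=z_Q$. Lemma 2(3) gives $D_T\le D\le2D_0$, and Step 2 gives $M\le C(\tau+D_0)$. Since $\gamma\le\sqrt\gamma$,
$$\Delta(x_Q,z_Q)\le C\big(D_0+\sqrt{\gamma ID_0}+\tau\big).$$

Adding Steps 2 and 3, and using Lemma 2(2) and $\gamma\le C\rho$, proves (3). The second assertion follows because the triangle inequality gives $\sqrt{J(\Phi x,\Phi z)}\le2\epsilon$. ∎

### 6.3 Proof of Theorem 3

**1. The matrix.** Let $A_0$ be a separating matrix from Lemma 1(a) with $d_0=\lceil8L\rceil$. It has at most $N/2$ rows when $C_0$ is large. Let $A$ be as in (2). Stack $A_0/(2d_0)$ and $A/(2d)$, and pad with zero rows. The result is realizable. Denote the independent data from the two blocks by $y^{(0)}$ and $y^{(1)}$.

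**2. The candidate set.** Let $Q$ contain each column $j$ for which more than half of its $d_0$ rows in $A_0$ have a non-zero count. Almost surely, a column of $Q$ outside the support of $x$ is masked by that support in $A_0$. Hence $|Q|\le2s$.

Each row of column $j$ has mean at least $x_j/(2d_0)$. A union bound over subsets of these rows gives
$$\Pr(j\notin Q)\le2^{d_0}e^{-x_j/4}.$$
If $x_j>8d_0$, then $x_j\Pr(j\notin Q)\le x_je^{-x_j/8}\le8$. If $x_j\le8d_0$, the same product is at most $8d_0$. Therefore
$$\mathbb E\|x_{Q^c}\|_1\le8sd_0 .\tag{8}$$

**3. The estimator.** Apply Lemma 5 to $A$ and $Q$, and set
$$w=2Py^{(1)},\qquad\hat x_Q=\big((\mathrm{Id}+B)^{-1}w\big)^+,\qquad\hat x_{Q^c}=0 .$$
This takes polynomial time and does not use $I$.

**4. The risk.** Condition on $y^{(0)}$, which fixes $Q$, $T$ and $P$. Then $w$ has mean $\mu=P(A/d)x$, and
$$\operatorname{Var}(w_j)=\frac{2d}{|G_j|}\,\mu_j\le4\mu_j .$$
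Thus $\mathbb E\,\Delta(w_j,\mu_j)\le4$. It follows that $\mathbb ED\le8s$ and $\mathbb ED_T\le8t\le32\gamma s$.

Apply Lemma 6 with $f=0$, add $\Delta(x_{Q^c},0)=\|x_{Q^c}\|_1$, and use Jensen's inequality. This gives
$$\mathbb E\big[\Delta(x,\hat x)\mid y^{(0)}\big]\le C\big(s+\gamma\sqrt{sI}+\|x_{Q^c}\|_1\big).$$
Averaging over $y^{(0)}$, and using (8), (2) and Lemma 2(2), completes the proof. ∎

### 6.4 Proof of Theorem 4

**(a)** Suppose the column supports are $s$-cover-free, and put
$$\hat x_j=\min_{i:\Phi_{ij}>0}\frac{y_i}{\Phi_{ij}}.$$
If $x_j=0$, some row of column $j$ has mean zero, so $\hat x_j=0$.

If $x_j>0$, write $y_i=\sum_lY_{il}$ with independent $Y_{il}\sim\mathrm{Poisson}(\Phi_{il}x_l)$. We have $y_i\ge Y_{ij}$ in every row of column $j$, with equality in a row that meets no other column of the support. Hence
$$|\hat x_j-x_j|\le\max_{i:\Phi_{ij}>0}\Big|\frac{Y_{ij}}{\Phi_{ij}}-x_j\Big|,
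\qquad
\mathbb E\,\Delta(x_j,\hat x_j)\le\sum_{i:\Phi_{ij}>0}\frac1{\Phi_{ij}} .$$
The last bound does not depend on $I$.

Conversely, suppose the support of column $j$ is covered by those of a set $S$ of $s-1$ other columns. Then $\Phi e_j\preceq K\Phi b$ for some finite $K$. Apply Lemmas 3 and 4 with $T=\{j\}$, $\Phi''=0$ and $a=\sqrt{I/(K+1)}$. For large $I$ they give $R\ge a/63$.

Finally, every cover-free family yields a realizable matrix after its incidence vectors are normalized.

**(b)** Fix a set $S$ of $\lfloor s/2\rfloor$ columns. By Hoeffding's inequality and a union bound, with the stated probability every row is non-zero on at least a quarter of $S$. Then $(\Phi b)_i\ge1/(4N)$ for all $i$, so $\Phi e_j\preceq4\Phi b$ for every $j$.

Let $T$ consist of $\lceil s/2\rceil$ other columns, and take $a=\sqrt{I/5}$. For $I\ge s^2$ we have $|T|a\le I/2$. Lemmas 3 and 4, with $K=4$ and $\Phi''=0$, give $R\ge s\sqrt{I/5}/126\ge s\sqrt I/300$.

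**(c)** Select one maximizing column in each row. Since $N<m$, some column $j$ is never selected. Let $j'$ be its partner at the finest Haar scale, so that $e_{j'}-e_j$ is a multiple of a Haar basis vector. Put
$$x^0=\frac Im(\mathbf 1+e_{j'}-e_j),\qquad x^1=x^0+a(e_j-e_{j'}),\qquad a=\sqrt{\frac I{2m}}\le\frac Im .$$
Both signals are non-negative, have intensity $I$, and have at most two non-zero Haar coefficients. Also $x^0_j=0$ and $x^1_j=a$.

Every other coordinate of $x^0$ is at least $I/m$. By the choice of $j$, it follows that $(\Phi x^0)_i\ge(I/m)\max_l\Phi_{il}$. Thus
$$\Delta(\Phi x^0,\Phi x^1)\le\frac{ma^2}I\sum_i|\Phi_{ij}-\Phi_{ij'}|\le1 .$$
Lemma 3 gives risk at least $a/63\ge\sqrt{I/m}/90$. ∎

## 7 Supplemental Material

**Proof of Lemma 1.** (a) Put $t=\lfloor4sL/d\rfloor$, so that $t\le s/2$ and $t+1\le s$. When columns are exposed one at a time, call a choice of row a *repeat* if an earlier exposed column already occupies that row.

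For (S1), fix a non-empty $Q$ with $|Q|\le2s$ and a set $T$ of $t+1$ columns, possibly meeting $Q$. Expose $Q\setminus T$ first and then $T$. The columns of $T$ make $n=(t+1)d>4sL$ choices. Each is a repeat with conditional probability at most $3s/(1024s)\le2^{-8}$.

If $Q$ masks every column of $T$, more than $n/2$ of these choices fall in rows shared by two columns of $Q\cup T$. In each shared row, at least half of the choices made by $T$ are repeats. So there are more than $n/4$ repeats, which has probability at most
$$2^n\,2^{-8n/4}=2^{-n}\le m^{-4s}.$$
There are at most $m^{3s}$ pairs $(Q,T)$. Hence (S1) fails with probability at most $m^{-s}$.

For (S2), fix $Q$ with $|Q|=u$, where $1\le u\le2t$. The deficiency $du-|\Gamma(Q)|$ is the number of repeats among $du$ choices. Each has conditional probability at most $2t/(1024s)\le L/(128d)$. By the Chernoff bound, the deficiency reaches $Lu$ with probability at most $(e/128)^{Lu}\le m^{-5u}$. Summing over $Q$ gives at most $2m^{-4}$. Finally, $m^{-s}+2m^{-4}\le2m^{-2}$.

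(b) Choose a prime $q$ with $4rs\le q\le8rs$. Index the rows by $\mathbb F_q^2$. Take as columns the graphs of $m\le q^{r+1}$ distinct polynomials of degree at most $r$. Each column has $d=q$ ones, and two columns share at most $r$ rows. Hence $2s$ other columns meet a given column in at most $2rs\le d/2$ rows, and no column is masked. ∎

**Proof of Lemma 2.** The metric property is due to Endres and Schindelin [22]. It holds for unnormalized vectors, as noted in [1]. The comparison between $J$ and $\Delta$ is due to Topsøe [23] and holds coordinate by coordinate. The value of $J(0,a)$ is immediate, and the $\ell_1$ bound follows from $|p_i-q_i|\le p_i+q_i$.

Subadditivity of $\Delta$ is the Cauchy–Schwarz inequality in each coordinate. Together with homogeneity it gives
$$\Delta(Mp,Mq)\le\sum_{i,j}M_{ij}\Delta(p_j,q_j)\le\kappa\Delta(p,q).$$

For scalars with $p+q>0$, we have $\Delta(p,q)=q-3p+4p^2/(p+q)\ge q-3p$. Also $|q-p|^2\le\Delta(p,q)(2p+|q-p|)$, and solving this quadratic inequality gives the last claim. ∎
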